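\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{fact}{Fact}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\NRM}{\mathrm{NRM}}
\newcommand{\ind}{\mathbf{1}}

\title{The Cumulant Generating Function Bound beyond Dirichlet Processes: An Extension and Counterexamples}
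\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perrault et al.\ proved that the cumulant generating function (CGF) of a Dirichlet process is bounded, at every value of the mass parameter, by its large deviation limit. We ask which homogeneous normalized random measures share this property. We prove that it holds whenever the L\'evy measure is $k(s)\,ds/s$ with $k$ log-convex. This covers the normalized inverse Gaussian, normalized generalized gamma and generalized Dirichlet processes. For sums of independent processes of this class, it gives non-asymptotic tail bounds with the exact large deviation exponent and no prefactor. The proof rests on a correlation inequality for random permutations with log-convex cycle weights. In the other direction, the CGF bound, the superadditivity behind it and the tail bound for sums all fail, on a two-point space, for every infinite L\'evy measure with exponential moments of all orders. In particular, they fail if the jumps of the gamma process above any fixed level are removed. For the L\'evy densities $s^{-1-\sigma}\exp(-s^q)$ with $0\le\sigma<1$ and $q>0$, the CGF bound is valid if and only if $q\le1$.
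\end{abstract}

\section{Introduction}

Normalizing a random measure with independent increments is a standard way to build a random probability distribution \cite{kingman75,rlp03}. The gamma process gives the Dirichlet process (DP) \cite{ferguson73}. Other choices give widely used priors of Bayesian nonparametrics, such as the normalized inverse Gaussian \cite{lmp05a}, generalized Dirichlet \cite{lmp05b} and normalized generalized gamma \cite{lmp07} processes.

We first fix the notation. Let $\Omega$ be a compact metric space, $\cM_1(\Omega)$ the set of its Borel probability measures, and $\cC(\Omega)$ the space of continuous real functions on it. We write $\mu(f)\triangleq\int f\,d\mu$ and $f_{\max}\triangleq\max_\Omega f$. Base distributions are assumed to have full support, which can always be arranged by shrinking $\Omega$. A \emph{L\'evy measure} is, throughout, a measure $\rho$ on $(0,\infty)$ with infinite total mass and $\int\min(1,s)\,\rho(ds)<\infty$. Its Laplace exponent
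\[
\psi(z)\triangleq\int(1-e^{-zs})\,\rho(ds)\in[-\infty,\infty),\qquad z\in\R,
\]
is concave and nondecreasing, vanishes at $0$, and tends to $\infty$ as $z\to\infty$.

Given a mass $\alpha>0$ and a base distribution $\nu_0\in\cM_1(\Omega)$, let $(s_i,\omega_i)_{i\ge1}$ be the points of a Poisson process with intensity $\alpha\rho\otimes\nu_0$. Set
\[
\xi_\alpha\triangleq\sum_i s_i\delta_{\omega_i},\qquad T_\alpha\triangleq\xi_\alpha(\Omega)\in(0,\infty),\qquad X_\alpha\triangleq\xi_\alpha/T_\alpha .
\]
We call $X_\alpha$ a (homogeneous) normalized random measure and denote its law by $\NRM(\rho,\alpha\nu_0)$. The DP is the case $\rho(ds)=s^{-1}e^{-s}ds$. Campbell's formula \cite{lastpenrose} reads
\begin{equation}\label{eq:campbell}
\log\E\,e^{-\xi_\alpha(g)}=-\alpha\,\nu_0(\psi(g)),\qquad g\in\cC(\Omega).
\end{equation}

The concentration of the DP is well studied. Its large deviations as $\alpha\to\infty$ are governed by the reversed Kullback--Leibler divergence $\KL(\nu_0\|\cdot)$ \cite{ganesh00}. Non-asymptotic results for a single Dirichlet mean include sub-Gaussian bounds \cite{marchal17}, two-sided Gaussian bounds \cite{belomestny23} and perturbed KL bounds \cite{perrault25a,perrault25b}. Our starting point is the work of Perrault, Belomestny, M\'enard, Moulines, Naumov, Tiapkin and Valko \cite{source}. They showed that, for the DP, the function
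\begin{equation}\label{eq:F}
F(\alpha)\triangleq\log\E\exp\big(\alpha X_\alpha(f)\big)
\end{equation}
is superadditive. They deduced that the large deviation limit of the CGF is an upper bound at every $\alpha>0$:
\begin{equation}\label{eq:bound}
\log\E\exp\big(X_\alpha(f)\big)\le\sup_{\nu\in\cM_1(\Omega)}\big(\nu(f)-\alpha I(\nu)\big),
\end{equation}
where $I=\KL(\nu_0\|\cdot)$. Since \eqref{eq:bound} has no error term, it can be added over any number of independent processes.

For other normalized random measures, there are inversion formulas for the law of $X_\alpha(f)$ \cite{rlp03}, as well as central limit theorems and Berry--Esseen bounds \cite{zfh24}. Large deviations for the related two-parameter process are treated in \cite{feng07}. We know of no analogue of \eqref{eq:bound}, although the inequality makes sense for every $\rho$ once $I$ is taken to be the corresponding rate function. The proof in \cite{source} uses exact product formulas for moments, which come from the neutrality of the Dirichlet distribution. Behind them is the independence of $X_\alpha$ and $T_\alpha$, a property special to the gamma process \cite{lukacs55}.

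Our objective is to find out how far \eqref{eq:bound} extends. On the positive side, we prove it under the condition
\begin{equation}\tag{LC}\label{LC}
\rho(ds)=k(s)\,\frac{ds}{s},\quad\text{where $k\colon(0,\infty)\to(0,\infty)$ and $\log k$ is convex.}
\end{equation}
The DP is the case where $\log k$ is affine. Mixtures of exponentials are log-convex, so \eqref{LC} holds for the L\'evy measure of every nondegenerate generalized gamma convolution \cite{bondesson92}, and for the three priors named above. We replace independence by an inequality: under any tilt $e^{cX_\alpha(f)}$ with $c\ge0$, the mean $X_\alpha(f)$ is nonnegatively correlated with increasing functions of $T_\alpha$.

On the negative side, we show that \eqref{eq:bound} fails for every $\rho$ with exponential moments of all orders, and also for some $\rho$ with an exponential tail. The gamma L\'evy measure is thus a limit, in total variation, of L\'evy measures for which the results of \cite{source} are false.

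Section~\ref{sec:ld} identifies the rate function $I$. Section~\ref{sec:bound} gives the bound under \eqref{LC} (Theorem~\ref{th:main}) and its consequences for independent sums. The superadditivity and correlation inequalities behind it are proved in Section~\ref{sec:proof}. Section~\ref{sec:counter} constructs the counterexamples (Theorem~\ref{th:counter}), and Section~\ref{sec:app} applies both theorems to tempered stable processes.

\section{Large deviations}\label{sec:ld}

In this section $\rho$ is an arbitrary L\'evy measure. The arguments are standard, and we include them to identify the limit that \eqref{eq:bound} refers to.

\begin{definition}[Rate functions]
For $\nu\in\cM_1(\Omega)$, $f\in\cC(\Omega)$ and $u\in\R$, let
\begin{align*}
I(\nu)&\triangleq\sup\big\{\nu_0(\psi(g)):\ g\in\cC(\Omega),\ \nu(g)\le0\big\},\\
\cK(u,f)&\triangleq\sup_{\lambda\ge0}\nu_0\big(\psi(\lambda(u-f))\big),\\
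B(f)&\triangleq\sup_{\nu\in\cM_1(\Omega)}\big(\nu(f)-I(\nu)\big).
\end{align*}
\end{definition}

Both $I$ and $\cK$ take values in $[0,\infty]$. Jensen's inequality gives $I(\nu_0)=0$, and $\cK(u,f)=0$ for $u\le\nu_0(f)$. For the DP we have $\psi(z)=\log(1+z)$. Then $I=\KL(\nu_0\|\cdot)$ by the Donsker--Varadhan formula, and $\cK$ is the variational form of the quantity $\cK_{\inf}$ of \cite{source}. The relation between the two persists in general.

\begin{lemma}[Duality]\label{lem:dual}
If $\nu(f)\ge u$, then $I(\nu)\ge\cK(u,f)$. Conversely, if $\cK(u,f)<\infty$ and $\varepsilon>0$, there is $\nu\in\cM_1(\Omega)$ with $\nu(f)\ge u-\varepsilon$ and $I(\nu)\le\cK(u,f)$.
\end{lemma}

\begin{proof}
For the first claim, take $g=\lambda(u-f)$. For the second, consider the subsets of $\cC(\Omega)$
\[
G_1\triangleq\{g:\nu_0(\psi(g))>\cK(u,f)\},\qquad G_2\triangleq\{g: g\le\lambda(u-f)\text{ for some }\lambda\ge0\}.
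\]
They are convex, nonempty and disjoint, and $G_2$ is a cone with nonempty interior. Hence some nonzero signed measure $\mu$ is nonnegative on $G_1$ and nonpositive on $G_2$. Since $G_2$ contains all nonpositive functions, we may normalize $\mu$ to be a probability measure. Since $u-f\in G_2$, we have $\mu(f)\ge u$.

If $g\in G_1$, then $\psi(\nu_0(g))\ge\nu_0(\psi(g))>0$, so $\nu_0(g)>0$. Thus, for $\eta\in(0,1)$, the measure $\nu=(1-\eta)\mu+\eta\nu_0$ is strictly positive on $G_1$. This means that $I(\nu)\le\cK(u,f)$. It remains to take $\eta$ small.
\end{proof}

We record three properties of $X_\alpha$:
\begin{equation}\label{eq:elem}
\begin{gathered}
\E X_\alpha(f)=\nu_0(f),\qquad \P(X_\alpha(f)>u)>0\ \text{ for }u<f_{\max},\\
X_\alpha(f)<f_{\max}\ \text{ a.s.\ if $f$ is not constant.}
\end{gathered}
\end{equation}
The first and third hold because the infinitely many locations $\omega_i$ are i.i.d.\ and independent of the jumps. For the second, take $\eta>0$ small. The number of points with $s_i>\eta$ and $f(\omega_i)>u+\eta$ is a nondegenerate Poisson variable, independent of the other points, and $\xi_\alpha(f-u)>0$ when it is large enough.

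\begin{fact}[Chernoff's theorem \cite{chernoff52,bahadur71}]
For any i.i.d.\ real random variables $(Y_i)$,
\[
\lim_{n\to\infty}\frac1n\log\P(Y_1+\dots+Y_n\ge0)=\inf_{\lambda\ge0}\log\E\,e^{\lambda Y_1}.
\]
\end{fact}

\begin{proposition}\label{prop:limit}
For all $f\in\cC(\Omega)$ and $u\in\R$,
\[
\lim_{\alpha\to\infty}\frac1\alpha\log\P(X_\alpha(f)\ge u)=-\cK(u,f),\qquad
\lim_{\alpha\to\infty}\frac{F(\alpha)}{\alpha}=\sup_{v\in\R}\big(v-\cK(v,f)\big)=B(f).
\]
\end{proposition}

\begin{proof}
Constant $f$ is trivial, so we exclude it. For $u\ge f_{\max}$, the probability is $0$ and $\cK(u,f)=\infty$. Let $u<f_{\max}$. As in \cite{rlp03}, we write the event $\{X_\alpha(f)\ge u\}$ as $\{Y_\alpha\ge0\}$, where $Y_\alpha\triangleq\xi_\alpha(f-u)$ is distributed as a L\'evy process at time $\alpha$. Markov's inequality and \eqref{eq:campbell} give
\begin{equation}\label{eq:single}
\P(X_\alpha(f)\ge u)\le e^{-\alpha\cK(u,f)}.
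\end{equation}
For $\alpha\ge2$, we also have $\P(Y_\alpha\ge0)\ge\P(Y_{\lfloor\alpha\rfloor-1}\ge0)\inf_{\beta\in[1,2]}\P(Y_\beta>0)$. The infimum is positive, since $\beta\mapsto\P(Y_\beta>0)$ is positive and lower semicontinuous. Chernoff's theorem now gives the first limit.

For the second limit, put $u_i=f_{\max}-i\varepsilon$ and choose $N\ge1$ with $u_N\le\min f$. For every $v$,
\[
e^{\alpha v}\,\P(X_\alpha(f)\ge v)\le e^{F(\alpha)}\le\sum_{i=1}^Ne^{\alpha(u_i+\varepsilon)}\,\P(X_\alpha(f)\ge u_i).
\]
We let $\alpha\to\infty$ and then $\varepsilon\to0$. The identity with $B(f)$ follows from Lemma~\ref{lem:dual}.
\end{proof}

By \eqref{eq:single}, the large deviation exponent bounds the tail of a \emph{single} process for every $\rho$. For the CGF and for independent sums, the answer turns out to depend on $\rho$.

\section{A bound through superadditivity of the Chernoff exponent}\label{sec:bound}

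Instead of the CGF at a prescribed argument, we work with its optimized version,
\[
C_\alpha(u,f)\triangleq\inf_{c\ge0}\log\E\exp\big(c\,X_\alpha(f-u)\big).
\]

\begin{lemma}[Superadditivity of the Chernoff exponent]\label{lem:super}
Assume \eqref{LC}, and let $f\in\cC(\Omega)$ and $u<f_{\max}$. Then, for all $\alpha,\beta>0$,
\[
C_{\alpha+\beta}(u,f)\ge C_\alpha(u,f)+C_\beta(u,f)\qquad\text{and}\qquad C_\alpha(u,f)\le-\alpha\cK(u,f).
\]
\end{lemma}

We prove Lemma~\ref{lem:super} in Section~\ref{sec:proof}. To return to the CGF, we use the following observation. Let $f$ be nonconstant and $c\ge0$, and let $u$ be the mean of $X_\alpha(f)$ under the law tilted by $e^{cX_\alpha(f)}$. Then $u<f_{\max}$, and $c$ is a critical point of the convex function minimized in $C_\alpha(u,f)$. Therefore
\begin{equation}\label{eq:tilt}
\log\E\,e^{cX_\alpha(f)}=cu+C_\alpha(u,f).
\end{equation}

\begin{theorem}[CGF bound under log-convexity]\label{th:main}
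Assume \eqref{LC}. For all $\alpha>0$ and $f\in\cC(\Omega)$,
\[
\log\E\exp\big(X_\alpha(f)\big)\le\sup_{\nu\in\cM_1(\Omega)}\big(\nu(f)-\alpha I(\nu)\big).
\]
Moreover, the function $F$ of \eqref{eq:F} satisfies
\begin{equation}\label{eq:multiples}
F(n\alpha)\ge nF(\alpha)\qquad\text{for all }\alpha>0\text{ and all integers }n\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Both claims are trivial for constant $f$. Otherwise, \eqref{eq:tilt} with $c=1$ and Lemma~\ref{lem:super} give $\log\E\,e^{X_\alpha(f)}\le u-\alpha\cK(u,f)$. The first claim then follows from Lemma~\ref{lem:dual}. For the second, take $u$ as in \eqref{eq:tilt} with $c=\alpha$. Then
\[
F(n\alpha)-n\alpha u\ge C_{n\alpha}(u,f)\ge nC_\alpha(u,f)=nF(\alpha)-n\alpha u.\qedhere
\]
\end{proof}

\begin{remark}
Applied to $\alpha f$, the bound reads $F(\alpha)\le\alpha B(f)$. By Proposition~\ref{prop:limit}, no smaller constant can replace $B(f)$. For the DP we recover \cite[Theorem 3.3]{source}.
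\end{remark}

\begin{remark}\label{rk:heavy}
If $\psi(z)=-\infty$ for all $z<0$, then $I$ vanishes on measures with full support and $B(f)=f_{\max}$. In this heavy-tailed case the CGF bound is trivial, while superadditivity is not.
\end{remark}

The next result extends \cite[Corollary 3.7]{source}. The processes in the sum may have different L\'evy measures.

\begin{corollary}[Sums of independent processes]\label{cor:sums}
For $j=1,\dots,r$, let $X^j\sim\NRM(\rho_j,\alpha_j\nu_j)$ be independent, with each $\rho_j$ satisfying \eqref{LC}. Let $f_j\in\cC(\Omega)$, and let $I_j,\cK_j$ be the rate functions of $(\rho_j,\nu_j)$. For all $u\in\R$,
\begin{equation}\label{eq:sums}
\P\Big(\sum_{j=1}^rX^j(f_j)\ge u\Big)\le\exp\Big(-\inf_{u_1+\dots+u_r=u}\ \sum_{j=1}^r\alpha_j\cK_j(u_j,f_j)\Big).
\end{equation}
Moreover, for $\delta\in(0,1)$ and $M_\delta\triangleq\{(\mu_j)\in\cM_1(\Omega)^r:\sum_j\alpha_jI_j(\mu_j)\le\log(1/\delta)\}$,
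\[
\P\Big(\sum_{j=1}^rX^j(f_j)>\sup_{(\mu_j)\in M_\delta}\sum_{j=1}^r\mu_j(f_j)\Big)\le\delta .
\]
\end{corollary}

\begin{remark}
The exponent in \eqref{eq:sums} is asymptotically exact when all the $\alpha_j$ are multiplied by a common factor tending to infinity. Indeed, the probability is at least $\prod_j\P(X^j(f_j)\ge u_j)$, and Proposition~\ref{prop:limit} applies to each factor.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:sums}]
Let $S\triangleq\sum_jX^j(f_j)$. If $u\le\E S$, the right side of \eqref{eq:sums} is $1$. If $u>\E S$ and $u\ge\sum_j\max f_j$, the left side is $0$ by \eqref{eq:elem}. In the remaining case, \eqref{eq:elem} shows that $u$ lies strictly between the mean and the essential supremum of $S$. So there is $c>0$ such that $S$ has mean $u$ under the tilt $e^{cS}$. Let $u_j$ be the tilted mean of $X^j(f_j)$, so that $\sum_ju_j=u$. By Markov's inequality, \eqref{eq:tilt} and Lemma~\ref{lem:super},
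\[
\P(S\ge u)\le\prod_{j=1}^r\E\,e^{cX^j(f_j-u_j)}\le\prod_{j=1}^re^{-\alpha_j\cK_j(u_j,f_j)} .
\]
A constant $f_j$ contributes the factor $1$ to both products. This proves \eqref{eq:sums}.

Let $U$ be the supremum in the second claim, and let $u>U$. By Lemma~\ref{lem:dual}, any $(u_j)$ with sum $u$ satisfies $\sum_j\alpha_j\cK_j(u_j,f_j)>\log(1/\delta)$. Hence $\P(S\ge u)\le\delta$, and we let $u\downarrow U$.
\end{proof}

\section{Superadditivity through a correlation inequality}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
Put $h=f-u$, $Z=X_\alpha(h)$ and $T=T_\alpha$, and write $C_\alpha$ for $C_\alpha(u,f)$. The variable $Z$ is bounded and $\P(Z>0)>0$, so the infimum defining $C_\alpha$ is attained at some $c_\alpha\ge0$. Let $\Q_\alpha$ have density $e^{c_\alpha Z-C_\alpha}$ with respect to $\P$. The optimality of $c_\alpha$ gives
\begin{equation}\label{eq:foc}
\E_{\Q_\alpha}[Z]\ge0,\qquad c_\alpha\E_{\Q_\alpha}[Z]=0 .
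\end{equation}
Together with Lemma~\ref{lem:mass} below, this yields
\begin{equation}\label{eq:pos}
\E_{\Q_\alpha}[\chi(T)Z]\ge0\quad\text{for every bounded, continuous, nondecreasing }\chi\ge0 .
\end{equation}

Let $(Z',T')$, $c_\beta$ and $\Q_\beta$ be the same objects for an independent process of mass $\beta$. Superposing the two Poisson processes shows that $X_{\alpha+\beta}(h)$ has the law of $WZ+(1-W)Z'$, where $W\triangleq T/(T+T')$. Let $\Q=\Q_\alpha\otimes\Q_\beta$. For any $c\ge0$, Jensen's inequality and \eqref{eq:foc} give
\begin{align*}
\log\E\,e^{cX_{\alpha+\beta}(h)}
&=C_\alpha+C_\beta+\log\E_\Q\exp\big((cW-c_\alpha)Z+(c(1-W)-c_\beta)Z'\big)\\
&\ge C_\alpha+C_\beta+c\,\E_\Q[WZ]+c\,\E_\Q[(1-W)Z'] .
\end{align*}
For fixed $T'$, the weight $W$ is a function of $T$ of the kind allowed in \eqref{eq:pos}. So $\E_\Q[WZ]\ge0$, and symmetrically $\E_\Q[(1-W)Z']\ge0$. Taking the infimum over $c$ proves the first claim.

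By \eqref{eq:campbell}, the second claim says that $C_\alpha\le\log\E\,e^{\lambda TZ}$ for all $\lambda\ge0$. Since $C_\alpha\le0$, we may assume that $\lambda>0$ and that the right side is finite. As $\nu_0(h>0)>0$, the function $\psi$ is then finite at some negative point, and so $\E T<\infty$. Taking $\chi(t)=\min(t,n)$ in \eqref{eq:pos} and letting $n\to\infty$ gives $\E_{\Q_\alpha}[TZ]\ge0$. Therefore
\[
\log\E\,e^{\lambda TZ}=C_\alpha+\log\E_{\Q_\alpha}e^{(\lambda T-c_\alpha)Z}\ge C_\alpha+\lambda\E_{\Q_\alpha}[TZ]\ge C_\alpha.\qedhere
\]
\end{proof}

We need some notation for the remaining steps. The Poisson--Dirichlet law $\PD(\theta)$ is the law of the ranked normalized jumps $w=(w_i)_{i\ge1}$ of a gamma process of mass $\theta$ \cite{kingman75}. For continuous $a\colon[0,1]\to\R$, let
\[
\langle a\rangle\triangleq\sum_iw_i\,a(w_i).
\]
Call $\Phi\colon[0,1]\to\R$ a \emph{potential} if it is convex and Lipschitz with $\Phi(0)=0$. Then $\Phi(x)/x$ extends continuously to $[0,1]$, so $\sum_i\Phi(w_i)$ is of the form $\langle a\rangle$ and is bounded. We write $\PD(\theta,\Phi)$ for the law with density proportional to $\exp\sum_i\Phi(w_i)$ with respect to $\PD(\theta)$. These laws are Poisson--Kingman partitions in the sense of \cite{pitman03}.

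\begin{lemma}[Correlation with the total mass]\label{lem:mass}
Assume \eqref{LC}. Let $h\in\cC(\Omega)$ and $c\ge0$, and let $\Q$ have density proportional to $e^{cX_\alpha(h)}$ with respect to $\P$. For every bounded, continuous, nondecreasing $\chi\colon(0,\infty)\to\R$,
\[
\Cov_\Q\big(X_\alpha(h),\chi(T_\alpha)\big)\ge0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a perturbed gamma process.} Fix $\varepsilon>0$, and let $-\gamma$ be the right derivative of $\log k$ at $\varepsilon$. We have $\gamma>0$, since otherwise $k\ge k(\varepsilon)$ on $[\varepsilon,\infty)$ and $\rho([\varepsilon,\infty))=\infty$. Define $k_\varepsilon(s)=k(\varepsilon)e^{-\gamma(s-\varepsilon)}$ for $s\le\varepsilon$, and $k_\varepsilon(s)=k(s)$ for $s>\varepsilon$. Then $k_\varepsilon$ is log-convex and $k_\varepsilon\le k$.

The process associated with $k_\varepsilon$ is obtained from $\xi_\alpha$ by a thinning that keeps all jumps larger than $\varepsilon$. As $\varepsilon\to0$, its total mass and its normalized mean converge a.s.\ to $T_\alpha$ and $X_\alpha(h)$. By bounded convergence, it suffices to prove the lemma for $k_\varepsilon$. We may thus assume that
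\[
\alpha k(s)=\theta e^{-\gamma s+\phi(s)},
\]
where $\theta,\gamma>0$ and $\phi$ is convex on $[0,\infty)$ and vanishes on $[0,\varepsilon]$.

\emph{Step 2: conditioning on the total mass.} Write $Z=X_\alpha(h)$ and $T=T_\alpha$. The jump intensity agrees on $(0,\varepsilon]$ with the gamma intensity $\theta s^{-1}e^{-\gamma s}ds$, and both are finite on $(\varepsilon,\infty)$. So the law of our Poisson process has density proportional to $\exp\sum_i\phi(s_i)=\exp\sum_i\phi(Tw_i)$ with respect to the law of the gamma process. Under the latter, the total mass $T$, the ranked weights $w\sim\PD(\theta)$ and the i.i.d.\ locations are independent.

Let $\Lambda(s)\triangleq\log\nu_0(e^{sh})$, a smooth convex function with $\Lambda(0)=0$. Integrating out the locations, and then differentiating in $c$, we get
\[
\E[e^{cZ}\mid T,w]=e^{\sum_i\Lambda(cw_i)},\qquad\E[Ze^{cZ}\mid T,w]=\langle b\rangle\,e^{\sum_i\Lambda(cw_i)},
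\]
where $b(x)\triangleq\Lambda'(cx)$ is continuous and nondecreasing. Hence $\E_\Q[Z\mid T]=\zeta(T)$, with
\[
\zeta(t)\triangleq\E_{\PD(\theta,\Phi_t)}\langle b\rangle,\qquad\Phi_t(x)\triangleq\phi(tx)+\Lambda(cx).
\]
Each $\Phi_t$ is a potential.

\emph{Step 3: $\zeta$ is nondecreasing.} Let $t_0<t_1$. We have $\Phi_{t_1}(x)-\Phi_{t_0}(x)=x\,a(x)$, where
\[
a(x)\triangleq\frac{\phi(t_1x)-\phi(t_0x)}{x}=\int_{t_0}^{t_1}\phi'(tx)\,dt .
\]
The function $a$ vanishes near $0$, is continuous, and is nondecreasing because $\phi$ is convex. For $\tau\in[0,1]$, the function $\Phi^\tau\triangleq(1-\tau)\Phi_{t_0}+\tau\Phi_{t_1}$ is a potential, and Lemma~\ref{lem:pd} below gives
\[
\frac{d}{d\tau}\E_{\PD(\theta,\Phi^\tau)}\langle b\rangle=\Cov_{\PD(\theta,\Phi^\tau)}\big(\langle a\rangle,\langle b\rangle\big)\ge0 .
\]
Thus $\zeta(t_0)\le\zeta(t_1)$. Finally, $\Cov_\Q(Z,\chi(T))=\Cov_\Q(\zeta(T),\chi(T))$ is nonnegative, being the covariance of two nondecreasing functions of one real variable.
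\end{proof}

\begin{lemma}\label{lem:pd}
Let $\theta>0$, let $\Phi$ be a potential, and let $a,b\colon[0,1]\to\R$ be continuous and nondecreasing. Then $\Cov_{\PD(\theta,\Phi)}(\langle a\rangle,\langle b\rangle)\ge0$.
\end{lemma}

\begin{proof}
Draw a partition of $n$ from the Ewens distribution, which is the law in Proposition~\ref{prop:discrete} below with all $\theta_j=\theta$. Let $w^{(n)}$ be its ranked parts divided by $n$. Then $w^{(n)}$ converges in distribution to $\PD(\theta)$ in the product topology \cite{kingman77,abt03}. All these sequences sum to one, so by Scheff\'e's lemma the convergence also holds in $\ell^1$. Every functional $\langle a\rangle$ with $a$ continuous is bounded and $\ell^1$-continuous on such sequences.

Tilting the Ewens distribution by $\exp\sum_i\Phi(w_i^{(n)})$ gives the law in Proposition~\ref{prop:discrete} with the log-convex weights $\theta_j=\theta e^{\Phi(j/n)}$. By that proposition, $\langle a\rangle$ and $\langle b\rangle$ have nonnegative covariance under the tilted law. We let $n\to\infty$.
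\end{proof}

The last statement concerns the cycle counts of random permutations with cycle weights \cite{eu14}. Its proof combines induction with summation by parts in a convolution recurrence. This way of exploiting log-convexity goes back to Kaluza \cite{kaluza28} and de Bruijn and Erd\H{o}s \cite{dbe53}; see Hansen \cite{hansen88} for related results on infinitely divisible laws.

\begin{proposition}\label{prop:discrete}
Let $\theta_1,\dots,\theta_n>0$ be such that $\theta_{j+1}/\theta_j$ is nondecreasing in $j$. Let $N=(N_1,\dots,N_n)$ be a random vector of nonnegative integers with $\sum_jjN_j=n$, whose law is proportional to
\[
\pi(N)\triangleq\prod_{j=1}^n\frac{(\theta_j/j)^{N_j}}{N_j!}.
\]
Then, for all nondecreasing sequences $(a_j)$ and $(b_j)$,
\[
\Cov\Big(\sum_jjN_ja_j,\ \sum_jjN_jb_j\Big)\ge0 .
\]
\end{proposition}

\begin{proof}
Let $V_x\triangleq\sum_{j>x}jN_j$. Since $\sum_jjN_ja_j=na_1+\sum_{x=1}^{n-1}(a_{x+1}-a_x)V_x$, it suffices to show that $\Cov(V_x,V_y)\ge0$ for $1\le x\le y<n$. Put $A(N)\triangleq\sum_{j\le x}jN_j$. As $A=n-V_x$, our goal is
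\begin{equation}\label{eq:goal}
\E[AV_y]\le\E[A]\,\E[V_y].
\end{equation}

For $0\le l\le n$, let $p_l$ be the total $\pi$-weight of the vectors with $\sum_jjN_j=l$. Let $\E_l$ denote expectation under the corresponding normalized law, and put $\bar A_l\triangleq\E_l[A]$. If $e_j$ is the $j$th unit vector and $N_j\ge1$, then $jN_j\pi(N)=\theta_j\pi(N-e_j)$. So, for any function $\Psi$ and $1\le j\le l$,
\begin{equation}\label{eq:delete}
p_l\,\E_l\big[jN_j\Psi(N-e_j)\big]=\theta_jp_{l-j}\,\E_{l-j}[\Psi].
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\sum_{i=0}^z\theta_{l-i}\,p_i\,(\bar A_l-\bar A_i)\ge0\qquad\text{for all }0\le z<l\le n .
\end{equation}

First take $z=l-1$. We sum \eqref{eq:delete} over $j$, once with $\Psi=1$ and once with $\Psi=A$. Since $A(N-e_j)\le A(N)$, we obtain
\[
\sum_{i<l}\theta_{l-i}p_i=lp_l,\qquad\sum_{i<l}\theta_{l-i}p_i\bar A_i\le lp_l\bar A_l .
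\]
This proves \eqref{eq:claim} for $z=l-1$, and in particular for $l=1$.

Now fix $l$ and assume \eqref{eq:claim} for all smaller values. For $0\le z<l$, define the running average
\[
H(z)\triangleq\frac{\sum_{i\le z}\theta_{l-i}p_i\bar A_i}{\sum_{i\le z}\theta_{l-i}p_i}.
\]
Let $1\le z<l$. By the induction hypothesis, the sequence $\theta_{z-i}p_i(\bar A_z-\bar A_i)$, $0\le i<z$, has nonnegative partial sums. By log-convexity, the ratios $\theta_{l-i}/\theta_{z-i}$ are positive and nonincreasing in $i$. Summation by parts therefore gives
\[
\sum_{i<z}\theta_{l-i}\,p_i\,(\bar A_z-\bar A_i)\ge0,
\]
that is, $\bar A_z\ge H(z-1)$. Since $H(z)$ is a convex combination of $H(z-1)$ and $\bar A_z$, the function $H$ is nondecreasing. Hence $H(z)\le H(l-1)\le\bar A_l$ for all $z<l$, which is \eqref{eq:claim}.

Finally, $A(N-e_j)=A(N)$ for $j>y$. Using \eqref{eq:delete}, and then \eqref{eq:claim} with $l=n$ and $z=n-y-1$, we get
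\[
p_n\E_n[AV_y]=\sum_{j>y}\theta_jp_{n-j}\bar A_{n-j}\le\bar A_n\sum_{j>y}\theta_jp_{n-j}=p_n\,\E_n[A]\,\E_n[V_y].
\]
This is \eqref{eq:goal}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now drop \eqref{LC}. For $\lambda\ge0$ and integers $j\ge1$, write
\[
R(\lambda)\triangleq-\psi(-\lambda)=\int(e^{\lambda s}-1)\,\rho(ds),\qquad m_j\triangleq\int s^j\rho(ds).
\]

\begin{theorem}[Failure of the bound]\label{th:counter}
Suppose that the L\'evy measure $\rho$ satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $R(\lambda)<\infty$ for every $\lambda>0$;
\item[(b)] $R(\lambda)<\infty$ for some $\lambda>0$, and $3m_2^2>2m_1m_3$.
\end{itemize}
Take $\Omega=\{0,1\}$, $\nu_0(\{1\})=p$ and $f=x\ind_{\{1\}}$. There are $x>0$ and $\alpha_0>0$ such that, for every $\alpha\ge\alpha_0$ and all sufficiently small $p>0$ (depending on $\alpha$),
\[
F(\alpha)>\alpha B(f).
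\]
For these parameters, \eqref{eq:bound} fails for the function $\alpha f$, and \eqref{eq:multiples} fails for all large $n$, so $F$ is not superadditive. For $r$ independent copies of $X_\alpha(f)$ and a suitable threshold, the left side of \eqref{eq:sums} exceeds the right side by a factor that grows exponentially in $r$.
\end{theorem}

\begin{proof}
We compare $F(\alpha)$ and $\alpha B(f)$ to first order in $p$.

\emph{Step 1: choice of $x$.} Let
\[
D(L)\triangleq\int e^{Ls}\Big(m_2s+\Big(\frac{Lm_2}{2}-m_1\Big)s^2\Big)\rho(ds).
\]
There are $L,\lambda_0>0$ such that
\begin{equation}\label{eq:choice}
R(\lambda_0)<\infty,\qquad\psi(\lambda_0)>Lm_1,\qquad D(L)>0 .
\end{equation}
In case (a), take $L=2m_1/m_2$ and then $\lambda_0$ large. In case (b), fix $\lambda_0$ with $R(\lambda_0)<\infty$ and take $L$ small, noting that $D(0)=0$ and $D'(0)=\frac32m_2^2-m_1m_3>0$. Since $\psi(\lambda_0)\le\lambda_0m_1$, we have $L<\lambda_0$. We set $x\triangleq Lm_1$.

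\emph{Step 2: an upper bound on $B(f)$.} Let $\nu\in\cM_1(\Omega)$ and $v=\nu(\{1\})$. For $\lambda\in[0,\lambda_0]$, the test function $g=\lambda(v-\ind_{\{1\}})$ in the definition of $I$ gives
\begin{equation}\label{eq:test}
\nu(f)-I(\nu)\le xv-(1-p)\psi(\lambda v)+pR(\lambda).
\end{equation}
Fix $L'\in(L,\lambda_0)$. Since $\psi'(0)=m_1$, there is $v_0\in(0,1)$ with $\psi(L'v_0)>xv_0$.

For $v\le v_0$, take $\lambda=L'$. Concavity gives $\psi(L'v)\ge v\,\psi(L'v_0)/v_0$. So for small $p$, uniformly in such $v$, the right side of \eqref{eq:test} is at most $pR(L')$.

For $v\ge v_0$, take $\lambda=\lambda_0$. Concavity gives $\psi(\lambda_0v)\ge v\,\psi(\lambda_0)$. So for small $p$ the right side is at most $-v_0((1-p)\psi(\lambda_0)-x)+pR(\lambda_0)$, which is negative by \eqref{eq:choice}. Letting $p\to0$ and then $L'\downarrow L$, we get
\begin{equation}\label{eq:upperB}
\limsup_{p\to0}\frac{B(f)}{p}\le R(L).
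\end{equation}

\emph{Step 3: a lower bound on $F(\alpha)$.} We integrate out the locations and use the Mecke equation \cite{lastpenrose}:
\[
e^{F(\alpha)}=\E\prod_i\Big(1+p\big(e^{\alpha xs_i/T_\alpha}-1\big)\Big)\ge1+p\,\E\sum_i\big(e^{\alpha xs_i/T_\alpha}-1\big)=1+p\,\alpha R_\alpha,
\]
where
\[
R_\alpha\triangleq\int\E\Big[\exp\Big(\frac{\alpha xs}{s+T_\alpha}\Big)-1\Big]\rho(ds).
\]
The number $R_\alpha$ does not depend on $p$. It is finite because the sum above is at most $e^{\alpha x}-1$. Hence
\begin{equation}\label{eq:lowerF}
\liminf_{p\to0}\frac{F(\alpha)}{p}\ge\alpha R_\alpha .
\end{equation}

\emph{Step 4: $R_\alpha>R(L)$ for large $\alpha$.} For fixed $s>0$, define $\Delta>-1$ by $1+\Delta=(s+T_\alpha)/(\alpha m_1)$, and put $y=-Ls\Delta/(1+\Delta)$. Then $\alpha xs/(s+T_\alpha)=Ls+y$, so
\[
R_\alpha-R(L)=\int e^{Ls}\,\E[e^y-1]\,\rho(ds).
\]
We decompose
\[
e^y-1=-Ls\Delta+\frac{Ls\Delta^2}{1+\Delta}+(e^y-1-y).
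\]
The first term has expectation exactly $-Ls^2/(\alpha m_1)$. The other two are nonnegative. By the central limit theorem, $\sqrt\alpha\,\Delta$ converges in distribution to a centered Gaussian variable $G$ of variance $m_2/m_1^2$. So $\alpha$ times the sum of these two terms converges in distribution to $(Ls+L^2s^2/2)G^2$. Applying Fatou's lemma to the expectation and then to the integral in $s$, we obtain
\[
\liminf_{\alpha\to\infty}\alpha\big(R_\alpha-R(L)\big)\ge\int e^{Ls}\Big(-\frac{Ls^2}{m_1}+\Big(Ls+\frac{L^2s^2}{2}\Big)\frac{m_2}{m_1^2}\Big)\rho(ds)=\frac{L\,D(L)}{m_1^2}>0 .
\]
Thus $R_\alpha>R(L)$ for all $\alpha$ above some $\alpha_0$. For each such $\alpha$, \eqref{eq:upperB} and \eqref{eq:lowerF} give $F(\alpha)>\alpha B(f)$ for small $p$.

\emph{Step 5: consequences.} By Proposition~\ref{prop:limit}, $F(n\alpha)/n\to\alpha B(f)<F(\alpha)$, so \eqref{eq:multiples} fails for large $n$. Next, let $X^1,\dots,X^r$ be independent copies of $X_\alpha$. Take $u$ as in \eqref{eq:tilt} with $c=\alpha$; that identity does not use \eqref{LC}. Chernoff's theorem gives
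\[
\P\Big(\sum_{j=1}^rX^j(f)\ge ru\Big)=\exp\big(r(F(\alpha)-\alpha u)+o(r)\big).
\]
On the other hand, $\cK(v,f)\ge v-B(f)$ for all $v$ by Proposition~\ref{prop:limit}. So the right side of \eqref{eq:sums} at the threshold $ru$ is at most $\exp(r(\alpha B(f)-\alpha u))$.
\end{proof}

\begin{remark}
Condition (a) holds whenever the jumps are bounded, for instance for the homogeneous beta process \cite{hjort90}. It also holds for
\[
\rho(ds)=s^{-1}e^{-s}\ind_{\{s\le M\}}\,ds\qquad\text{and}\qquad\rho(ds)=s^{-1}e^{-s-\eta s^2}ds,
\]
for all $M,\eta\in(0,\infty)$. These measures converge in total variation to the gamma L\'evy measure as $M\to\infty$ or $\eta\to0$. In the second family, $\log k$ is an arbitrarily small concave quadratic perturbation of an affine function.
\end{remark}

\begin{remark}
An exponential tail does not suffice for the bound. If $\rho(ds)=(1+2s^2)s^{-1}e^{-s}ds$, then $(m_1,m_2,m_3)=(5,13,50)$. Condition (b) holds, since $507>500$.
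\end{remark}

\section{Application to tempered stable processes}\label{sec:app}

The normalized generalized gamma process of index $\sigma\in(0,1)$ has $k(s)=s^{-\sigma}e^{-s}/\Gamma(1-\sigma)$, which is log-convex. Its Laplace exponent is $\psi(z)=((1+z)^\sigma-1)/\sigma$ for $z\ge-1$, and $-\infty$ otherwise. Since $\nu_0$ has full support, only functions $g\ge-1$ contribute to $I$. With $y=1+g$, we get
\[
1+\sigma I(\nu)=\sup\big\{\nu_0(y^\sigma):\ y\in\cC(\Omega),\ y\ge0,\ \nu(y)\le1\big\}.
\]
Approximation in $L^1(\nu+\nu_0)$ shows that the supremum is unchanged if $y$ ranges over bounded measurable functions. It is therefore infinite unless $\nu_0\ll\nu$. In that case, $L^p$ duality identifies it as the norm of $d\nu_0/d\nu$ in $L^{1/(1-\sigma)}(\nu)$. We express the result through the R\'enyi divergence
\[
\mathrm{D}_a(\nu_0\|\nu)\triangleq\frac1{a-1}\log\int\Big(\frac{d\nu_0}{d\nu}\Big)^a d\nu,\qquad a>1,
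\]
which is set to $\infty$ if $\nu_0\not\ll\nu$.

\begin{corollary}\label{cor:ngg}
For the normalized generalized gamma process of index $\sigma\in(0,1)$, Theorem~\ref{th:main} and Corollary~\ref{cor:sums} hold with
\[
I(\nu)=\frac1\sigma\Big(\exp\big(\sigma\,\mathrm{D}_{1/(1-\sigma)}(\nu_0\|\nu)\big)-1\Big).
\]
In particular, the normalized inverse Gaussian process $(\sigma=1/2)$ satisfies, for all $\alpha>0$ and $f\in\cC(\Omega)$,
\[
\log\E\exp\big(X_\alpha(f)\big)\le\sup_{\nu\in\cM_1(\Omega)}\Big(\nu(f)-2\alpha\big(\sqrt{1+\chi^2(\nu_0\|\nu)}-1\big)\Big),
\]
where $\chi^2=e^{\mathrm{D}_2}-1$ is the chi-square divergence.
\end{corollary}

Here $I(\nu)\ge\mathrm{D}_{1/(1-\sigma)}(\nu_0\|\nu)\ge\KL(\nu_0\|\nu)$. With this normalization of $k$, the KL bounds of \cite{source} therefore remain true for every $\sigma\in(0,1)$, and Corollary~\ref{cor:ngg} sharpens them to the exact rate.

If the tempering is allowed to vary, the two theorems meet.

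\begin{corollary}[An exact threshold]\label{cor:threshold}
Let $\rho(ds)=s^{-1-\sigma}\exp(-s^q)\,ds$ with $\sigma\in[0,1)$ and $q>0$. Each of \eqref{eq:bound}, \eqref{eq:multiples} and \eqref{eq:sums} (with all $\rho_j=\rho$) holds for all choices of its remaining parameters if and only if $q\le1$.
\end{corollary}

\begin{proof}
If $q\le1$, then $\log k(s)=-\sigma\log s-s^q$ is convex, so Theorem~\ref{th:main} and Corollary~\ref{cor:sums} apply. If $q>1$, condition (a) of Theorem~\ref{th:counter} holds.
\end{proof}

For $q<1$, Remark~\ref{rk:heavy} applies. Within this family, \eqref{eq:bound} is thus both true and nontrivial exactly when $q=1$, that is, for the DP and the normalized generalized gamma processes.

\section{Conclusion}

The large deviation limit bounds the CGF of a normalized random measure, at every mass, whenever $s$ times the L\'evy density is log-convex. The resulting tail bounds for independent sums have the exact exponent. The bound is false for all L\'evy measures with exponential moments of every order, including arbitrarily small perturbations of the one that defines the DP.

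Two questions remain open. We have not characterized all L\'evy measures for which \eqref{eq:bound} holds, and we do not claim that \eqref{LC} is necessary. Also, under \eqref{LC} we proved superadditivity of the Chernoff exponent for all masses, but for $F$ itself we proved only \eqref{eq:multiples}. We do not know whether $F(\alpha+\beta)\ge F(\alpha)+F(\beta)$ holds for all $\alpha,\beta>0$ throughout this class, as it does for the DP.

\end{document}
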